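# The Number of Explanations Needed to Bound a Connection Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based inference bounds the probability of a query from below with explanations of the query, and from above with explanations of its negation. We ask how far a better choice of explanations can improve this method. We study connection queries on simple graphs with $n$ nodes and independent edges of arbitrary probabilities, at a fixed additive error. In the worst case, the lower bound needs $2^{\Theta(n/\sqrt{\log n})}$ explanations, whether the graph is directed or undirected. The upper bound needs $2^{\Theta(n/\log n)}$ explanations on undirected graphs and on acyclic graphs; the undirected case uses the recently proved Kozma–Nitzan inequality. On directed graphs with cycles, $2^{o(n)}$ explanations suffice for the upper bound. For errors below $1/6$, taking the most probable explanations first can require $(n-3)!$ and $2^{n-3}$ explanations, respectively. These results count explanations and do not bound the time needed to compile them.

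## 1 Introduction

Hard bounds on a probability hold with certainty. Renkens et al. (2014) compute such bounds for probabilistic logic programs by collecting *explanations*, which are partial assignments to the probabilistic facts that settle the query. Their anytime algorithm repeatedly asks a MaxSAT solver for a most probable new explanation of the query or of its negation, and compiles the explanations found so far.

Every iteration adds one explanation. The size of the smallest adequate set of explanations therefore limits all algorithms of this kind, whatever solver, compiler or search order they use. We study this size for the query that motivated ProbLog (De Raedt, Kimmig, and Toivonen 2007): is there a path from $s$ to $t$ in a probabilistic graph? Its minimal explanations are paths, of which there can be more than $(n-2)!$. Those of its negation are cuts, of which there can be $2^{n-2}$.

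Our main contribution is to show that subexponentially many paths and cuts always suffice, and to find the order of the exponent in all cases but one. The table gives the worst case over simple graphs with $n$ nodes and independent edges, for a fixed additive error below $1/6$.

| Choice of explanations | Graphs | Lower bound | Upper bound |
|---|---|---|---|
| most probable first | undirected, or all directed | at least $(n-3)!$ | at least $2^{n-3}$ |
| best possible | undirected, or acyclic | $2^{\Theta(n/\sqrt{\log n})}$ | $2^{\Theta(n/\log n)}$ |
| best possible | all directed | $2^{\Theta(n/\sqrt{\log n})}$ | $2^{o(n)}$ |

The worst case of the method can thus be improved from factorial to subexponential. On undirected and acyclic graphs, its two halves have different exponents, and paths are the bottleneck. The instances that show optimality are simple. The work lies in proving that no graph and no choice of probabilities is worse.

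Section 2 fixes the setting. Section 3 states the main theorem and reduces it to bounds on information, which Section 4 proves. Section 5 shows why the assumptions are needed, and Section 6 reviews related work. Section 7 constructs the hard instances.

## 2 Background

A *probabilistic graph* $G$ has a set $V$ of $n$ nodes, including distinct nodes $s$ and $t$. It is directed or undirected, and has no parallel edges; opposite directed edges are allowed. Each edge $e$ is *open* independently with probability $p_e$, and *closed* otherwise. A *world* $\omega$ specifies the states $\omega_e\in\{0,1\}$ of all edges. An undirected edge is a single fact that can be used in either direction. We write $(u,v)$ for an edge used from its tail $u$ to its head $v$.

The program has one probabilistic fact per edge, and the rules

```
reach(s).
reach(V) :- reach(U), edge(U,V).
```

The query $q$ is `reach(t)`. The edges are the extensional variables.

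**Definition 1 (Explanation).** An *explanation* of $q$ is a consistent conjunction of edge literals that implies $q$. Explanations of $\neg q$ are defined likewise.

If $\psi^+$ and $\psi^-$ are disjunctions of explanations of $q$ and $\neg q$, then
$$P(\psi^+)\le P(q)\le 1-P(\psi^-).$$

**Example 1.** Take the edges $(s,a),(a,t),(s,b),(b,t)$, each with probability $1/2$. Then $P(q)=7/16$. One path and one minimal cut give the interval $[1/4,3/4]$. Both paths and all four minimal cuts give the exact value.

We assume $0<p_e<1$. Edges of probability zero can be deleted. Our upper bounds extend to edges of probability one by continuity, since there are finitely many sets of explanations.

Throughout, $n$ is sufficiently large and $\log$ has base two. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms, and $h$ is the binary entropy function. We use their standard properties (Cover and Thomas 2006).

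The *strength* of an edge is $\lambda_e=-\ln(1-p_e)$. A set of edges of total strength $\Lambda$ is entirely closed with probability $e^{-\Lambda}$.

## 3 Explanations

**Definition 2 (Explanation Number).** $N^+_\varepsilon(G)$ is the least number of explanations of $q$ whose disjunction has probability at least $P(q)-\varepsilon$. The number $N^-_\varepsilon(G)$ is defined in the same way for $\neg q$.

An interval of width $\varepsilon$ requires at least $N^+_\varepsilon+N^-_\varepsilon$ explanations, and that many suffice for width $2\varepsilon$.

**Theorem 1.** *Fix $0<\varepsilon<1$, and let $G$ be a probabilistic graph with $n$ nodes. The implied constants depend only on $\varepsilon$.*

*(a) $N^+_\varepsilon(G)\le 2^{O(n/\sqrt{\log n})}$.*

*(b) If $G$ is undirected or acyclic, then $N^-_\varepsilon(G)\le 2^{O(n/\log n)}$.*

*(c) For every directed $G$, $N^-_\varepsilon(G)\le 2^{O(n\log\log\log n/\log\log n)}$.*

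Theorem 3 in Section 7 matches (a) and (b), already when all edges have probability $1/2$.

To prove Theorem 1, we assign to each world an explanation that reveals little about that world. A standard random covering argument then applies.

**Lemma 1.** *Let $\omega$ be a random world with any distribution. Let $J$ be a random set of worlds that always contains $\omega$, with $I(J;\omega)\le I_0$. Then some $\lceil e^{2I_0/\varepsilon}\ln(2/\varepsilon)\rceil$ values of $J$ together contain $\omega$ with probability at least $1-\varepsilon$.*

*Proof.* Let $\pi$ be the law of $J$, and let $\pi(\omega)$ be the probability that a set drawn from $\pi$ contains $\omega$. Given $\omega$, the law of $J$ is supported on sets containing $\omega$. Its relative entropy from $\pi$ is therefore at least $\ln(1/\pi(\omega))$. Averaging gives $\mathbb E\ln(1/\pi(\omega))\le I_0$.

By Markov's inequality, $\pi(\omega)\ge e^{-2I_0/\varepsilon}$ with probability at least $1-\varepsilon/2$. The stated number of independent draws from $\pi$ misses such a world with probability at most $\varepsilon/2$. Some outcome of the draws does at least as well as the average. □

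Sampling here only decides which explanations are used. The resulting bounds on $P(q)$ are valid for every outcome.

## 4 Selecting Explanations

### Finding Paths

Define the *cost* of an edge by
$$c_e=h(p_e)/p_e\le 1+\ln(1/p_e).$$
Put $K=(\ln n)^{1/5}$. Choose edge lengths that are linearly independent over the rationals and satisfy
$$\tfrac12\min(c_e,K)\le \ell_e\le\min(c_e,K).$$

Let $d(u,v)$ be the distance along open edges, and put $D=d(s,t)$. Shortest paths are unique. Let $J$ be the shortest open path from $s$ to $t$. If there is none, let $J$ be a special symbol $\bot$ containing no edges.

**Lemma 2.** $H(J)\le \mathbb E\sum_{e\in J}c_e$.

*Proof.* Write $\omega_{-e}$ for the states of the edges other than $e$, and order the edges. The chain rule and independence give
$$H(J)=\sum_e I(J;\omega_e\mid\omega_{<e})\le\sum_e I(J;\omega_e\mid\omega_{-e})=\sum_e H(J\mid\omega_{-e}).$$
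Given $\omega_{-e}$, the value of $J$ depends on $\omega_e$ exactly when opening $e$ puts $e$ on $J$. This event has probability $P(e\in J)/p_e$. On it, the conditional entropy of $J$ is $h(p_e)$. □

We next bound the length of $J$. The *lazy exploration* discovers $s$ at time zero. When it discovers $u$, it schedules each edge $e=(u,v)$ for time $d(s,u)+\ell_e$. At that time, it queries $e$ if $v$ is still undiscovered, and discovers $v$ if $e$ is open. Each edge is queried at most once, and each reachable node $v$ is discovered at time $d(s,v)$.

**Lemma 3.** *Let $\rho$ be the largest finite value of $d(s,v)$. Then $\mathbb E\rho=O(n/\sqrt{\ln n})$.*

The exploration can survive for long only if the strength at its frontier is of order at least $\ln n$. Since there are no parallel edges, this forces it to discover nodes at a rate of order at least $\sqrt{\ln n}$.

*Proof.* Let $\varphi(x)=C\min(x^{-1/2},x^{-2})$ for $x>0$. This function is decreasing and has integral $3C$.

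As $p_e\to0$, we have $\lambda_e\sim p_e$ and $c_e\sim\ln(1/p_e)$. As $p_e\to1$, we have $c_e\sim(1-p_e)\lambda_e$. Thus $\lambda_e\max(c_e,c_e^4)$ is bounded, and we can fix an absolute constant $C\ge1$ such that $\lambda_e\le\varphi(c_e)^2$. Writing $\varphi_e=\varphi(\ell_e)$, we obtain
$$\lambda_e\le\varphi_e^2,\qquad \varphi_e\ge K^{-2}.\tag{1}$$

Fix a time $\tau>0$ that is not the length of a path. Let $\mathbb E_\tau$ denote expectation given the exploration up to $\tau$. An edge is *pending* if it leads from a discovered node to an undiscovered node and is scheduled after $\tau$. Pending edges have not been queried, so they retain their independent distributions. Let $\Lambda_\tau$ be their total strength, and define
$$Z^-_\tau=\sum_{u:\,d(s,u)<\tau}\varphi(\tau-d(s,u)),\qquad
Z^+_\tau=\sum_{v:\,\tau<d(s,v)<\infty}\varphi(d(s,v)-\tau).$$
In every world,
$$\int_0^\infty(Z^-_\tau+Z^+_\tau)\,d\tau\le 6Cn.\tag{2}$$

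Fix an undiscovered node $v$, and let $\Lambda_{\tau,v}$ be the strength of its pending incoming edges. These edges have distinct tails, and the tail of such an edge $e$ was discovered after time $\tau-\ell_e$. Hence their values $\varphi_e$ sum to at most $Z^-_\tau$.

Let $Y_v$ be the largest $\varphi_e$ among the open ones, or zero if none is open. If such an edge $e$ is open, then $d(s,v)<\tau+\ell_e$. So $v$ contributes at least $Y_v$ to $Z^+_\tau$. We claim that
$$\Lambda_{\tau,v}\le 2(K^2+Z^-_\tau)\,\mathbb E_\tau Y_v.\tag{3}$$

If $\Lambda_{\tau,v}\le1$, one of the edges is open with probability at least $\Lambda_{\tau,v}/2$, and (3) follows from (1). Otherwise, let $y$ be the largest value such that the edges with $\varphi_e\ge y$ have strength at least one. Then $\mathbb E_\tau Y_v\ge y/2$. The edges with $\varphi_e>y$ have strength less than $1\le K^2y$. By (1), the other edges have strength at most $yZ^-_\tau$. This proves (3).

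Summing (3) over $v$ and applying the inequality of arithmetic and geometric means gives
$$K^2+Z^-_\tau+\mathbb E_\tau Z^+_\tau\ge\sqrt{2\Lambda_\tau}.$$
Since $K^2=o(\sqrt{\ln n})$, the condition $\Lambda_\tau\ge\frac12\ln n$ implies $Z^-_\tau+\mathbb E_\tau Z^+_\tau\ge\frac12\sqrt{\ln n}$. By (2),
$$\int_0^\infty P\big(\Lambda_\tau\ge\tfrac12\ln n\big)\,d\tau\le \frac{12Cn}{\sqrt{\ln n}}.$$

If instead $0<\Lambda_\tau<\frac12\ln n$, all pending edges are closed with conditional probability at least $n^{-1/2}$. In that case $\tau-K<\rho\le\tau$. Therefore
$$\int_0^\infty P\big(0<\Lambda_\tau<\tfrac12\ln n\big)\,d\tau\le\sqrt n\int_0^\infty P(\tau-K<\rho\le\tau)\,d\tau= K\sqrt n.$$
Finally, $\rho>\tau$ implies $\Lambda_\tau>0$, so $\mathbb E\rho$ is at most the sum of the two bounds. □

Call an edge *rare* if $c_e>K$. Its length may greatly understate its cost, so rare edges need a separate argument. A rare edge satisfies $\ell_e\ge1$ and $p_e\le p_0:=e^{1-K}\le1/2$.

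**Lemma 4.** *The expected number of rare edges on $J$ is $O(n/\ln^2 n)$.*

*Proof.* Put $T=\ln^7 n$, so that $T\ge K$. The *loss* of an edge of $J$ is the increase in $D$, possibly infinite, caused by closing it.

*Edges of loss at most $3T$.* Call a node $v$ with $d(v,t)<\infty$ *crowded* if more than $T^2$ nodes $x$ satisfy
$$d(v,t)-4T\le d(x,t)\le d(v,t).$$
The heads of the rare edges of $J$ have distances to $t$ that differ pairwise by at least one. Each node $x$ is thus counted for at most $4T+1$ of these heads. So at most $5n/T$ of them are crowded.

Now let $e=(u,v)$ be a rare edge of $J$ with loss at most $3T$ and with $v$ not crowded. Close $e$ to obtain a world $\omega'$, with distances $d'$ and $D'$. This preserves $d(s,u)$ and all distances to $t$ that are at most $d(v,t)$, and it decreases no distance. Hence $v$ is not crowded in $\omega'$, and
$$D'-d'(s,u)-4T\le d'(v,t)\le D'-d'(s,u).$$

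An interval of length $4T$ contains the distances to $t$ of at most $T^2$ uncrowded nodes, as one sees by considering the farthest of them. Thus each $\omega'$ arises from at most $nT^2$ choices of $(u,v)$. Since $P(\omega)\le2p_0P(\omega')$, the expected number of such edges is at most $2p_0nT^2$. Both this bound and $5n/T$ are $o(n/\ln^2n)$.

*Edges of loss greater than $3T$.* For integers $0\le i,j<n$, consider the following adaptive procedure.

1. Run Dijkstra's algorithm forwards from $s$ and backwards from $t$. Inspect exactly the edges whose tail $x$ has $d(s,x)\le iT$ or whose head $x$ has $d(x,t)\le jT$. For undirected edges, allow either orientation.
2. If $D\le(i+j)T$, stop. Otherwise, run the lazy exploration until time $(i+2)T$, reusing the answers already known.

The test in step 2 needs no further inspection, because step 1 inspects every edge of every open $s$–$t$ path of length at most $(i+j)T$.

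Let $F_{ij}$ be the set of rare edges first inspected in step 2, and let $O_{ij}$ be the number of open ones. Each open one discovers a different node, so
$$O_{ij}\le V_i:=|\{v:iT<d(s,v)\le(i+2)T\}|,\qquad \sum_iV_i\le2n.$$
Define
$$X_{ij}=\sum_{e\in F_{ij}}(\omega_e-p_e),\qquad A_{ij}=\{(i+j)T<D\le(i+j+3)T\}.$$
Call an edge *pivotal* if changing its state changes whether $D\le(i+j+3)T$. Let $\Pi_{ij}$ be the number of open pivotal edges in $F_{ij}$.

The event $e\in F_{ij}$ does not depend on $\omega_e$, and $X_{ij}=0$ when $D\le(i+j)T$. Consequently,
$$\mathbb E[\mathbf 1_{A_{ij}}X_{ij}]=\mathbb E[\mathbf 1_{D\le(i+j+3)T}\,X_{ij}]
=\sum_e p_e(1-p_e)P(e\in F_{ij},\ e\text{ pivotal})\ge\tfrac12\mathbb E\,\Pi_{ij}.\tag{4}$$

To bound the left side, put $\theta=\ln^{-2}n$ and
$$W=\theta O_{ij}-(e^\theta-1)\sum_{e\in F_{ij}}p_e.$$
Taking conditional expectations one inspection at a time shows that $\mathbb Ee^W\le1$. Moreover,
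$$X_{ij}=\Big(1-\frac{\theta}{e^\theta-1}\Big)O_{ij}+\frac{W}{e^\theta-1}
\le\theta V_i+\frac{3\ln n+n^{-3}e^W}{\theta}.$$

In a given world, $A_{ij}$ holds for at most three values of $j$ for each $i$, and only when $i<nK/T$. Summing over $i$ and $j$ gives
$$\sum_{i,j}\mathbb E[\mathbf 1_{A_{ij}}X_{ij}]\le 6\theta n+\frac{9(nK/T+1)\ln n+1}{\theta}=O(n/\ln^2n).\tag{5}$$

Finally, take a rare edge $e=(u,v)$ of $J$ with loss greater than $3T$, other than the first or last edge of $J$. Choose $i,j$ such that
$$iT<d(s,u)\le(i+1)T,\qquad jT<d(v,t)\le(j+1)T.$$
Then $A_{ij}$ holds. Step 1 does not inspect $e$, while step 2 queries it at time $d(s,v)\le(i+2)T$. Its loss makes it pivotal. So $e$ is counted by $\Pi_{ij}$, and (4) and (5) complete the proof. □

*Proof of Theorem 1(a).* We bound the expectation in Lemma 2 in three parts.

- Edges that are not rare satisfy $c_e\le2\ell_e$, and contribute at most $2\mathbb E\rho$.
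- Rare edges with $p_e\ge n^{-3}$ cost at most $1+3\ln n$ each. By Lemma 4, they contribute $O(n/\ln n)$.
- Each remaining edge contributes at most $p_ec_e=h(p_e)$, for a total of at most $n^2h(n^{-3})=o(1)$.

Lemma 3 now gives $H(J)=O(n/\sqrt{\ln n})$. Identify each path with the set of worlds in which it is open, and $\bot$ with the event $\neg q$. Apply Lemma 1, and discard $\bot$ from the resulting family. □

### Finding Cuts

If $P(\neg q)\le\varepsilon$, no explanation of $\neg q$ is needed. Otherwise, draw $\omega$ conditioned on $\neg q$. Let $B$ be the set of nodes that reach $t$ in $\omega$, so that $s\notin B$. Given $B$, all edges entering $B$ are closed, and the edges of $G-B$ have their original independent distributions.

A *seed* is a random set $S$ with $s\in S\subseteq V\setminus B$ that is conditionally independent of $\omega$ given $B$. Let $\overline S$ be the set of nodes reachable from $S$ in $\omega$. It contains $s$ and avoids $B$, and every edge leaving it is closed. It therefore defines an explanation of $\neg q$ that holds in $\omega$. By Lemma 1, it suffices to find a seed for which $I(\overline S;\omega)$ is small.

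Let $S'$ be the set of nodes reachable from $S$ in a fresh sample of $G-B$. Then $S'$ is again a seed, and $(B,S,S')$ has the same law as $(B,S,\overline S)$.

**Lemma 5.** *For every seed $S$ and every $0<\theta\le1/2$,*
$$I(S';B\mid S)\le\frac{I(S;B)+\ln(1/\varepsilon)}{\theta}+4\theta n.$$

*Proof.* Write $\lambda(A,B)$ for the strength of the edges from $A$ to $B$. Fix $S$, $B$ and a set $A$ disjoint from $B$. The probability that $S$ reaches exactly $A$ in $G-B$ is $e^{\lambda(A,B)}$ times the corresponding probability in $G$. The latter probability does not depend on $B$, so
$$I(S';B\mid S)\le\mathbb E\lambda(S',B)=\mathbb E\lambda(\overline S,B).\tag{6}$$

Let $\nu_S$ be the law of $\omega$ given $S$, and let $P$ be the unconditioned product law. Then
$$\mathbb E\,\mathrm{KL}(\nu_S\|P)=I(S;\omega)+\ln\frac1{P(\neg q)}\le I(S;B)+\ln(1/\varepsilon).\tag{7}$$

For a fixed value of $S$, explore from $S$ by querying edges from reached to unreached nodes, in a fixed order of priority. Define $\lambda'_e=(1-\theta)\lambda_e$ and $p'_e=1-e^{-\lambda'_e}$. Let $L$ be the probability of the observed answers under the $p'_e$, divided by their probability under the $p_e$. Since $\mathbb E_PL=1$, Jensen's inequality gives
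$$\mathbb E_{\nu_S}\ln L\le\mathrm{KL}(\nu_S\|P).\tag{8}$$

Now draw $\omega$ from $\nu_S$ and condition on $B$. Every edge from $\overline S$ to $B$ is queried and closed, and contributes $\theta\lambda_e$ to $\ln L$. Every other queried edge lies in $G-B$, and contributes $-\mathrm{KL}(p_e\|p'_e)$ in conditional expectation. We have $p_e-p'_e\le2\theta\lambda'_ee^{-\lambda'_e}$ and $\lambda'_ee^{-\lambda'_e/2}\le p'_e$. Hence
$$\mathrm{KL}(p_e\|p'_e)\le\frac{(p_e-p'_e)^2}{p'_e(1-p'_e)}\le4\theta^2p_e.$$

The expected sum of $p_e$ over these other edges equals the expected number of open answers, which is at most $n$. Averaging over $S$ and $B$, we obtain
$$\mathbb E\ln L\ge\theta\,\mathbb E\lambda(\overline S,B)-4\theta^2n.$$
Combine this with (6), (7) and (8). □

Part (b) also uses the following inequality, in which $\to$ denotes reachability along open edges.

**Lemma 6.** *In an undirected or acyclic probabilistic graph, every node $v$ and nonempty node set $S$ satisfy*
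$$P(s\to v)\ge P(S\to v)\min_{u\in S}P(s\to u).$$

*Proof.* For finite undirected graphs with arbitrary edge probabilities, this is Conjecture 1 of Kozma and Nitzan (2024), applied to $v$, $S$ and $s$. It is now a theorem; see Gouéré (2026), or Corollary 1 of Jiang, Lang, and Sun (2026).

For an acyclic graph, fix a topological order. Let $u^*$ be the last node of $S$ that reaches $v$, if there is one. The event $u^*=u$ depends only on edges whose tail is $u$ or later. The event $s\to u$ depends only on edges with earlier tails. Hence $P(s\to v)\ge\sum_{u\in S}P(u^*=u)P(s\to u)$. □

*Proof of Theorem 1(b).* Let $M=\lceil n^{1/3}\rceil$. Given $B$, take $M$ independent samples of $G-B$, and let $R=(R_1,\dots,R_M)$ be the sets reached from $s$. Apply Lemma 5 with $S=\{s\}$ and $\theta=n^{-1/2}$. Since the samples are conditionally independent,
$$I(R;B)\le M\,I(R_1;B)=O(n^{5/6}).\tag{9}$$

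Let $a_v$ be the probability that $s$ reaches $v$ in $G-B$, with $a_v=0$ for $v\in B$. Let $\hat a_v$ be the fraction of the sets $R_i$ that contain $v$. Put $\delta=n^{-1/8}$, and let $\mathcal G$ be the event that $|\hat a_v-a_v|\le\delta$ for all $v$. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $2n\exp(-2n^{1/12})\le1/n$.

Put $m=\lfloor\frac18\log n\rfloor-1$. For $1\le k\le m$, define the seed
$$S_k=\{v:\hat a_v\ge2^{-k}\}.$$
Note that $2^{-k}\ge2\delta$. On $\mathcal G$, every $u\in S_k$ thus has $a_u\ge2^{-k-1}$. Lemma 6, applied in $G-B$, shows that on $\mathcal G$,
$$P(v\in\overline{S_k}\mid B,R)\le2^{k+1}a_v\le x_{v,k}:=2^{k+1}(\hat a_v+\delta).$$
The last quantity depends on $R$ alone, so it also bounds $P(v\in\overline{S_k}\mid R,\mathcal G)$.

Nodes of $S_k$ certainly belong to $\overline{S_k}$. Condition on whether $\mathcal G$ holds, and use subadditivity of entropy together with $h(x)\le2\sqrt x$. This gives
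$$H(\overline{S_k}\mid R)\le2+\mathbb E\sum_{v\notin S_k}2\sqrt{x_{v,k}}.$$

For fixed $v$, the numbers $x_{v,k}$ double with $k$, and they are less than $4$ whenever $v\notin S_k$. The total contribution of $v$ over all $k$ is therefore at most $4/(1-2^{-1/2})<14$. So some $k$ satisfies $H(\overline{S_k}\mid R)\le2+14n/m$. For this $k$, (9) gives
$$I(\overline{S_k};\omega)\le I(R;B)+H(\overline{S_k}\mid R)=O(n/\log n).$$
Lemma 1 completes the proof. □

*Proof of Theorem 1(c).* Define seeds by $S_0=\{s\}$ and $S_{k+1}=S_k'$. Put $\Delta_k=I(S_k;B)+\ln(1/\varepsilon)$. As long as $\Delta_k\le n$, Lemma 5 with $\theta=\frac12\sqrt{\Delta_k/n}$ gives
$$\Delta_{k+1}\le\Delta_k+4\sqrt{n\Delta_k}\le5\sqrt{n\Delta_k}.$$
Let $m=\lfloor\frac12\log\log n\rfloor$. By induction, for all $k\le m$,
$$\Delta_k\le25n(\Delta_0/n)^{2^{-k}}\le n\,2^{-\Omega(\sqrt{\log n})}.$$

The seeds are nested, so some $k<m$ has $\mathbb E|S_{k+1}\setminus S_k|\le n/m$. By subadditivity and concavity,
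$$H(\overline{S_k}\mid S_k)=H(S_{k+1}\mid S_k)\le n\,h(1/m).$$
Thus $I(\overline{S_k};\omega)\le\Delta_k+n\,h(1/m)=O(n\log m/m)$, and Lemma 1 applies. □

## 5 Beyond Connection Queries

The proof of Lemma 2 works for any monotone query, with $J$ the first satisfied minimal explanation in a fixed order. The subexponential bound is more specific. It fails under two small extensions of the program.

**Theorem 2.** *Fix $0<\varepsilon\le1/2$. If parallel edges are allowed, $N^+_\varepsilon$ is not bounded by any function of $n$. On simple graphs, the conjunction of `reach(v)` over all nodes $v$ can require $n^{(1-o(1))n}$ explanations for a lower bound with error $\varepsilon$.*

*Proof.* Join $s$ to $t$ by $M$ parallel edges of probability $1/M$. Then $P(q)\ge1-1/e>0.6$, while each explanation has probability at most $1/M$. So at least $M/10$ explanations are needed.

For the second claim, take the complete undirected graph with edge probability $p=2\ln n/n$. It is connected with probability $1-o(1)$ (Erdős and Rényi 1959). Each explanation contains a spanning tree, so at least $(1/2-o(1))p^{-(n-1)}$ explanations are needed. □

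## 6 Related Work

Bounding probabilities by selected proofs goes back to Poole (1993). Kimmig et al. (2008) select the individually most probable proofs, and Renkens, Van den Broeck, and Nijssen (2012) aim to maximize the probability of their disjunction. Renkens et al. (2014) supply the two-sided scheme studied here. Theorem 3 below applies to every selection rule for that scheme.

The closest general results concern DNF sparsification. Improving on Gopalan, Meka, and Reingold (2013), Lovett, Wu, and Zhang (2020) show that a DNF of width $w$ is approximated to constant error under the uniform distribution by $2^{O(w)}$ of its terms. For edge probabilities $1/2$, this gives $2^{O(n)}$ paths. We know of no earlier subexponential bound for paths or cuts that holds on all graphs. Like these authors, we keep the terms most likely to be the first satisfied one. Lemma 2 analyzes that term through the entropy inequality of Han (1978), which accommodates arbitrary probabilities but gives a weaker dependence on $\varepsilon$.

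Our hard instance for cuts is the tribes function, for which O'Donnell and Wimmer (2007) prove a $2^{\Omega(n/\log n)}$ lower bound even with two-sided error. We claim no novelty for that example. Theorem 1(b) shows that its exponent has the largest possible order among undirected and acyclic graphs.

Bounds from paths and cuts are classical in reliability theory (Esary and Proschan 1963). Provan and Ball (1984) compute the connection probability exactly in time polynomial in the total number of cuts. Feng, Fu, and Guo (2026) study its randomized approximation, which does not yield hard bounds.

Several ideas in Section 4 come from elsewhere. Equation (4) is a local form of the formula of Russo (1981). Bounding pivotal edges by the fluctuations of an exploration, as in Lemmas 4 and 5, follows Aizenman, Kesten, and Newman (1987). Choosing a good level set by averaging is familiar from region growing (Leighton and Rao 1999).

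## 7 Hard Instances

We use explicit constructions to answer two questions.

**Q1:** Can any selection rule improve the exponents in Theorem 1(a) and (b)?

**Q2:** Does selecting the most probable explanation first attain them?

For **Q1**, the answer is no, even if we only ask for an interval of width $0.99$.

**Theorem 3.** *There are acyclic graphs $G_1,G_2$ with $n$ nodes and all edge probabilities $1/2$ that have the following properties. The same holds for their undirected versions.*

*(a) In $G_1$, $P(q)=1-o(1)$, but any $2^{n/(5\sqrt{\log n})}$ explanations give a lower bound of $o(1)$.*

*(b) In $G_2$, $P(q)=o(1)$, but any $2^{n/(3\log n)}$ explanations give an upper bound of $1-o(1)$.*

*Proof.* In both graphs, leftover nodes are isolated.

(a) Take $L=\lfloor(n-2)/w\rfloor$ layers of $w=\lceil4\sqrt{\log n}\rceil$ nodes. Include all edges from $s$ to the first layer, from each layer to the next, and from the last layer to $t$. Call a layer *good* if at least $w/4$ of its nodes are reached by forward paths.

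The first layer is good with probability $1-o(1)$. After a good layer, each node of the next layer is missed independently with probability at most $2^{-w/4}$. That layer therefore fails to be good with probability at most $2^w2^{-3w^2/16}\le2^wn^{-3}$. With probability $1-o(1)$, all layers are good and $t$ is reached.

Every explanation of $q$ contains a path with more than $L$ edges, so it has probability at most $2^{-L}$. Since $L\sim n/(4\sqrt{\log n})$, the union bound proves the claim.

(b) Join $s$ to $t$ by $m=\lfloor(n-2)/(k-1)\rfloor$ internally disjoint paths with $k=\lceil2\log n\rceil$ edges each. Then $P(q)\le m2^{-k}\le1/n$. An explanation of $\neg q$ closes an edge on every path, so it has probability at most $2^{-m}$. Since $m\sim n/(2\log n)$, the union bound applies again. □

Exact inference is easy on the directed instances. Dynamic programming over subsets of a layer handles $G_1$ in $n^{1+o(1)}$ arithmetic operations, and $G_2$ has a closed form. The obstacle lies in the use of explanations itself.

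For **Q2**, consider the rule specified by Renkens et al. (2014). On the side being updated, it returns a most probable explanation that does not contain an earlier one.

**Theorem 4.** *There is a graph with $n$ nodes on which two explanations give a lower bound with error $o(1)$, while this rule has error at least $1/6-o(1)$ after $(n-3)!$ explanations of $q$. There is another on which the same holds for the upper bound, with $2^{n-3}$ explanations of $\neg q$. Both graphs can be taken directed or undirected.*

*Proof.* A minimal explanation remains available to the rule until it has itself been returned.

For the first graph, give $(s,t)$ probability $1/3$ and $(s,a)$ probability $1/2$. Add all edges among the nodes other than $s$, with probability $1-n^{-2}$. Then $P(q)=2/3-o(1)$, and the paths $s,t$ and $s,a,t$ together have probability $2/3-o(1)$. However, at least $(n-3)!$ paths starting with $(s,a)$ have probability greater than $1/3$. Every explanation of such probability contains $(s,a)$. So the first $(n-3)!$ explanations give a lower bound of at most $1/2$.

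For the second graph, give $(s,a)$ probability $1/2$ and $(a,t)$ probability $2/3$. For each of the other $n-3$ nodes $v$, add $(s,v)$ and $(v,a)$ with probability $n^{-2}$. Then $P(q)=1/3+o(1)$. The cut at $s$ and the cut at $t$ together give an upper bound of $1/3+o(1)$. However, $2^{n-3}$ minimal cuts have probability greater than $1/3$, and every explanation of $\neg q$ with such probability closes $(s,a)$. So the first $2^{n-3}$ explanations give an upper bound of at least $1/2$. □

## 8 Conclusions

For connection queries on simple graphs with independent edges and a fixed additive error, a better choice of explanations reduces their worst-case number from factorial to subexponential. Lower bounds need $2^{\Theta(n/\sqrt{\log n})}$ explanations. Upper bounds need $2^{\Theta(n/\log n)}$ on undirected and acyclic graphs. No method that returns the probabilities of disjunctions of explanations can improve the order of these exponents.

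We have not determined the exponent for cuts in directed graphs with cycles. It lies between the orders $n/\log n$ and $n\log\log\log n/\log\log n$. Lemma 6 is the only step in the proof of Theorem 1(b) that restricts the graph.
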